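# ON THE LIMITS OF DURATION-DISPERSION STRATEGIES FOR PORTFOLIO IMMUNIZATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Kaluszka and Kondratiuk-Janyska (2004) bounded the worst-case loss of a long-only bond portfolio, held against a single liability, by its duration gap and one dispersion measure. We determine how much can be gained by adding further linear risk measures, for their class of shocks with modulus $\lambda t^p$, $0<p<1$. If payment dates are unrestricted, no deterministic bound based on finitely many measures, even adaptively chosen, is accurate within a factor smaller than $2^{1-p}$. If the shock at the horizon is bounded, an explicit inequality attains this factor. Under the same condition, on a large calendar of $n$ equally spaced dates, the best factor for $N$ adaptively chosen measures, $2\le N\le\sqrt n$, exceeds one by a quantity of exact order $\min\{1,(\ln n)/N\}^4$.

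**Keywords:** Bond portfolio, immunization, duration, dispersion, multiple-risk measure models, lower bound.

## 1. INTRODUCTION

An immunization strategy usually replaces the payment schedule of a bond by a few numbers. Fisher and Weil (1971) showed that one number, the duration, is enough against parallel shifts of forward rates. For wider classes of shocks, Fong and Vasicek (1984), Nawalkha and Chambers (1996), Balbás and Ibáñez (1998) and Balbás, Ibáñez and López (2002) bounded the loss by a dispersion of the payment dates. Kaluszka and Kondratiuk-Janyska (2004) obtained a common extension which combines the duration gap with a dispersion measure. Their first example concerns shocks as rough as Brownian paths. Inequalities for several liabilities followed in Kondratiuk-Janyska and Kałuszka (2006) and Boczek and Kałuszka (2018).

The customary way to refine such a model is to add risk measures. Examples are the duration vector of Chambers et al. (1988), the key rate durations of Ho (1992) and the M-vector of Nawalkha and Chambers (1997). De Vries and Toda (2026) solved the maxmin problem to first order for shocks spanned by finitely many functions. Luxenberg et al. (2024) computed the exact worst case over a convex set of yield curves from the complete payment schedule. These results do not say how accurate a given number of risk measures can be when the class of shocks is infinite-dimensional. Megow et al. (2026) studied a question of this kind for a robust search problem, but we know of no such result for immunization.

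Our purpose is to answer the question for the rough shocks of Kaluszka and Kondratiuk-Janyska. For the modulus $\lambda t^p$, $0<p<1$, and unrestricted payment dates, no finite number of linear risk measures determines the worst-case loss within a factor below $2^{1-p}$ (theorem 1). Their inequality, which uses two measures, reaches this factor in the limit of small shocks. A refinement of it reaches the factor exactly whenever the shock at the horizon is bounded (theorem 2). Beyond that point, further measures cannot improve the guarantee. Under the same boundedness condition, section 4 shows that on a calendar of $n$ dates a factor $1+\varepsilon$ takes exactly the order of $\varepsilon^{-1/4}\ln n$ adaptively chosen measures, for small $\varepsilon$ and large $n$ (theorem 3). All results concern the exact loss, without linearization.

Three classical tools are used. The lower bounds rest on a pair of inputs with equal readings, found at an extreme point of a section of a cube (cf. Traub et al., 1988, and Pinkus, 1985). Lemma 2 is a form of the Korneichuk-Stechkin lemma (see Korneichuk, 1991). The bisection rule in section 4 follows Birman and Solomyak (1967). We prove what is needed from each.

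## 2. PRELIMINARY NOTATIONS

A liability $L$ is due at time $m$, where $0<m<T$. We measure time from the horizon, so that dates $x=t-m$ range over $\mathbb T=[-m,T-m]$. Bonds are default-free and noncallable, and may have any nonnegative payments. A feasible portfolio has no short positions and costs the present value of $L$.

The time-$m$ values of the payments of such a portfolio, divided by $L$, form a finitely supported probability measure $\mu$ on $\mathbb T$. We call it a **stream**. Every stream can be formed from zero-coupon bonds. A stream is **duration-matching** if $\int x\,d\mu=0$.

A **modulus** is a continuous, nondecreasing and subadditive function $w$ on $[0,\infty)$ which vanishes only at zero. For $0\le a\le\infty$, consider the measurable shocks on the forward rate in the class

$$K=K_a(w)=\{k;\ k(y)-k(x)\le w(y-x)\text{ for }x<y\text{ in }\mathbb T,\ |k(0)|\le a\}.$$

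Put $f_k(x)=\int_0^xk(s)\,ds$ and $W(x)=\int_0^{|x|}w(s)\,ds$. The value guaranteed by the portfolio is $Le^{-\ell(\mu)}$, where

$$\ell(\mu)=-\ln\inf_{k\in K}\int e^{-f_k}d\mu\ \ge0$$

is the **worst-case loss**. Every $k\in K$ satisfies

$$f_k(x)\le k(0)x+W(x).\tag{1}$$

Inequality (11) of Kaluszka and Kondratiuk-Janyska (2004) reads

$$\ell(\mu)\le B(\mu):=a\Big|\int x\,d\mu\Big|+M^W,\qquad M^W=\int W\,d\mu,\tag{2}$$

and their strategy P4 minimizes $B$.

**Definition.** An **$N$-measure bound** is a deterministic procedure of the following form. For $i=1,\dots,N$ it chooses a function $\varphi_i:\mathbb T\to\mathbb R$, which may depend on the earlier readings, and reads the risk measure $\int\varphi_i\,d\mu$. It then returns a number $\Phi(\mu)$ which depends only on the readings. The bound has **factor** $\rho\ge1$ if

$$\ell(\mu)\le\Phi(\mu)\le\rho\,\ell(\mu)\quad\text{for every stream }\mu.\tag{3}$$

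No regularity of $\varphi_i$ or $\Phi$ is assumed. Duration, convexity, $M^2$, $M^A$, $M^W$, and key rate and factor durations are all admissible readings.

Denote by $\rho_N$ the infimum of the factors of $N$-measure bounds. Define $\rho_N(n)$ in the same way, with (3) required only for streams on the calendar $\mathbb T\cap\delta\mathbb Z$, where $\delta=T/n$.

## 3. BOUNDS WITH FINITELY MANY RISK MEASURES

A shock cannot be as harmful as (1) allows at both $x$ and $-x$ when $w$ is strictly concave. A symmetric stream is therefore safer than its dispersion suggests. We first show that finitely many readings cannot distinguish it from a strongly asymmetric one.

Take $0<x_1<\dots<x_J\le\min\{m,T-m\}$ and $b_j>0$ with $\sum_j2b_j=1$. For $z\in[-1,1]^J$ define the stream $\mu_z$, and define the number $U_0$, by

$$\mu_z(\{\pm x_j\})=b_j(1\pm z_j),\qquad U_0=\sum_j2b_j\big(1-e^{-W(2x_j)/4}\big).$$

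We write $\sigma_j=1$ if $z_j\ge0$ and $\sigma_j=-1$ otherwise.

**Lemma 1.** For every $N$-measure bound there is a vector $z$, with at least $J-N-1$ coordinates equal to $\pm1$, such that $\mu_0$ and $\mu_z$ are duration-matching and give the same readings. If some $k\in K$ and $\rho\ge1$ satisfy

$$\int(1-e^{-f_k})\,d\mu_z\ge\rho U_0,\tag{4}$$

then $\ell(\mu_z)\ge\rho\,\ell(\mu_0)$, and the bound has no factor smaller than $\rho$.

*Proof.* Let $\varphi_1,\dots,\varphi_N$ be the functions chosen on the input $\mu_0$, and put $\varphi_0(x)=x$. Let $z$ be an extreme point of the nonempty polytope

$$\Big\{z\in[-1,1]^J;\ \sum_jb_jz_j\big(\varphi_i(x_j)-\varphi_i(-x_j)\big)=0,\ 0\le i\le N\Big\}.$$

At most $N+1$ coordinates of $z$ lie in $(-1,1)$. Otherwise the equations would have a nonzero solution supported on these coordinates, and $z$ could be moved along it in both directions. By induction on $i$, the procedure chooses the same functions and obtains the same readings on $\mu_z$ as on $\mu_0$.

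For every $k\in K$,

$$f_k(x_j)+f_k(-x_j)=\int_0^{x_j}\big(k(s)-k(-s)\big)ds\le\int_0^{x_j}w(2s)\,ds=\tfrac12W(2x_j).$$

By convexity of the exponential function, $\ell(\mu_0)\le-\ln(1-U_0)$. From (4) and the Bernoulli inequality,

$$\ell(\mu_z)\ge-\ln(1-\rho U_0)\ge-\rho\ln(1-U_0)\ge\rho\,\ell(\mu_0).$$

In particular $\ell(\mu_z)>0$. A factor $\rho'$ gives $\ell(\mu_z)\le\Phi(\mu_z)=\Phi(\mu_0)\le\rho'\ell(\mu_0)$, so $\rho'\ge\rho$. $\square$

**Theorem 1.** For every modulus $w$, every $0\le a\le\infty$ and every $N$,

$$\rho_N\ge\rho^*:=\limsup_{x\downarrow0}\frac{4W(x)}{W(2x)}.$$

This remains true if (3) is required only for duration-matching streams. For $w(t)=\lambda t^p$ with $\lambda>0$ and $0<p<1$, we have $\rho^*=2^{1-p}$.

*Proof.* Since $w(s)\le w(2s)\le2w(s)$, we have $1\le\rho^*\le2$. We may assume $\rho^*>1$. Fix a small $\varepsilon>0$, and put $J=\lceil(N+1)/\varepsilon\rceil$ and $x_0=0$. Choose $x_J>\dots>x_1>0$, in this order, so that

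$$W(x_J)\le\varepsilon,\qquad x_jw(x_{j-1})\le\varepsilon W(x_j),\qquad \frac{W(2x_j)}4\le\frac{1+\varepsilon}{\rho^*}W(x_j).\tag{5}$$

Let $b_j=\beta/W(x_j)$, where $\beta$ is the normalizing constant. Then $U_0\le2\beta J(1+\varepsilon)/\rho^*$. Take $z$ from lemma 1.

We build a shock which spends the increment of $w$ over $[x_{j-1},x_j]$ entirely on the side $\sigma_j$. For $s\ge0$ put

$$g_j(s)=w(\min\{s,x_j\})-w(\min\{s,x_{j-1}\}),$$

$$k(s)=\sum_{\sigma_j=1}g_j(s),\qquad k(-s)=-\sum_{\sigma_j=-1}g_j(s).$$

The functions $g_j$ are nonnegative and nondecreasing, and their sum is $w(\min\{s,x_J\})$. By subadditivity, $k$ satisfies the increment condition on each side of zero. For $x,y\ge0$,

$$k(y)-k(-x)\le w(\max\{x,y\})\le w(x+y).$$

Hence $k\in K$. Moreover $f_k\ge0$, and (5) gives

$$f_k(\sigma_jx_j)\ge\int_0^{x_j}\big(w(s)-w(x_{j-1})\big)ds\ge(1-\varepsilon)W(x_j).$$

Since $1-e^{-t}\ge(1-\varepsilon)t$ on $[0,\varepsilon]$, we get $1-e^{-f_k(\sigma_jx_j)}\ge(1-\varepsilon)^2W(x_j)$. For at least $(1-\varepsilon)J$ indices, $\mu_z$ has mass $2b_j$ at $\sigma_jx_j$. Therefore

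$$\int(1-e^{-f_k})\,d\mu_z\ge2\beta J(1-\varepsilon)^3\ge\frac{(1-\varepsilon)^3}{1+\varepsilon}\,\rho^*U_0.$$

Apply lemma 1 and let $\varepsilon\to0$. $\square$

**Example 1.** Kaluszka and Kondratiuk-Janyska also proposed the Brownian modulus $w(t)=\lambda\sqrt{t\ln(T/t)}$. We keep it constant for $t\ge T/e$, so that it is concave and nondecreasing. Since $w(2t)/w(t)\to\sqrt2$ as $t\downarrow0$, theorem 1 gives $\rho_N\ge\sqrt2$ for all $N$. For the Fong-Vasicek modulus $w(t)=\lambda t$ we have $\rho^*=1$. In that case the shocks $\kappa+\lambda x$ give equality in (1), and the obstruction disappears.

From now on we assume

$$w(t)=\lambda t^p,\qquad\lambda>0,\qquad0<p<1,\qquad0\le a<\infty.\tag{6}$$

Put $\theta=2^{p-1}$ and $R=aT+W(T)$, and fix an integer $d\ge2$ such that

$$4e^{2R}R^{d-1}\le(1-\theta)(d+1)!.\tag{7}$$

Let $Z_\kappa(x)=\kappa x+W(x)$. With expectation and variance taken under $\mu$, define

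$$A_\kappa=\sum_{j=0}^d\frac{\mathbb E(\mathbb EZ_\kappa-Z_\kappa)^j}{j!}-\frac{e^RR^{d-1}}{(d+1)!}\operatorname{Var}Z_\kappa,\qquad\Phi_d(\mu)=\max_{|\kappa|\le a}\big(\mathbb EZ_\kappa-\ln A_\kappa\big).$$

The proof below shows that $A_\kappa\ge1$. The number $\Phi_d(\mu)$ depends only on the $d(d+3)/2$ risk measures $\int x^iW^j\,d\mu$, $1\le i+j\le d$, which are fixed in advance.

**Theorem 2.** Under (6) and (7), every stream satisfies

$$\ell(\mu)\le\Phi_d(\mu)\le\min\{B(\mu),\,2^{1-p}\ell(\mu)\},\tag{8}$$

$$B(\mu)\le2^{1-p}\Big(1+\frac{2e^RR^2}{W(T)}\Big)\ell(\mu).\tag{9}$$

Consequently $\rho_N=2^{1-p}$ for all $N\ge d(d+3)/2$.

*Proof.* Fix $|\kappa|\le a$, write $Z=Z_\kappa$, and put $\psi(s)=\ln\mathbb Ee^{s(\mathbb EZ-Z)}\ge0$. Then $\psi(0)=\psi'(0)=0$. The number $\psi''(s)$ is the variance of $Z$ under the probability proportional to $e^{-sZ}\mu$. The oscillation of $Z$ on $\mathbb T$ is at most $R$, so for $0\le s\le1$ this probability has a density between $e^{-R}$ and $e^R$ with respect to $\mu$. Hence

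$$e^{-R}\operatorname{Var}Z\le\psi''(s)\le e^R\operatorname{Var}Z.\tag{10}$$

By concavity, $\theta(w(x)+w(y))\le w(x+y)$. Thus the shock $s(\kappa+\operatorname{sgn}(x)w(|x|))$ belongs to $K$ for $0\le s\le\theta$. Its integral is $sZ$, so

$$\ell(\mu)\ge s\,\mathbb EZ-\psi(s),\qquad0\le s\le\theta.\tag{11}$$

By (10), the function $\psi(s)-\frac12e^{-R}s^2\operatorname{Var}Z$ is convex on $[0,1]$. It vanishes at zero, so

$$e^{\psi(1)}-e^{\psi(\theta)/\theta}\ge\psi(1)-\frac{\psi(\theta)}\theta\ge\frac{1-\theta}2e^{-R}\operatorname{Var}Z.$$

The Taylor formula gives

$$0\le e^{\psi(1)}-A_\kappa\le\frac{2e^RR^{d-1}}{(d+1)!}\operatorname{Var}Z.$$

Together with (7), these inequalities yield $0\le\psi(\theta)/\theta\le\ln A_\kappa\le\psi(1)$.

By (1), $\ell\le\max_\kappa(\mathbb EZ-\psi(1))\le\Phi_d$. By (11) with $s=\theta$, we have $\Phi_d\le\ell/\theta$. Also $\Phi_d\le\max_\kappa\mathbb EZ_\kappa=B$. This proves (8), and theorem 1 then gives the value of $\rho_N$.

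For (9), choose $\kappa$ with $\mathbb EZ=B$. The function $(ax+W(x))^2/W(x)$ increases for $x>0$, so

$$\operatorname{Var}Z\le\mathbb EZ^2\le\frac{R^2}{W(T)}M^W\le\frac{R^2}{W(T)}B.$$

Put $\alpha=e^RR^2/(2W(T))$. By (10) and (11), $\ell\ge(s-\alpha s^2)B$. The choice $s=\theta/(1+2\alpha)$ gives $\ell\ge\theta B/(1+4\alpha)$. $\square$

If $a$ and $\lambda$ tend to zero in a fixed proportion, the factor in (9) tends to $2^{1-p}$. For small shocks, then, no finite system of risk measures has an essentially better factor than (2). The factor is attained exactly by $\Phi_d$. For instance, if $p=1/2$ and $R\le1/4$, then (7) holds with $d=2$ and five measures suffice.

Theorem 2 leads to the following strategy.

**P\*:** among feasible portfolios, select one with the least value of $\Phi_d$.

**Example 2.** By (8), in every market with finitely many bonds, the loss of P\* is at most $2^{1-p}$ times the least attainable loss. We show that no smaller constant can be guaranteed by a deterministic strategy which knows each bond only through its price and $N$ risk measures. The measures are common to all bonds and may be chosen adaptively.

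Offer the strategy $r$ bonds of equal price, each with the stream $\mu_0$ from the proof of theorem 1. Construct $z$ as in lemma 1 from the functions it chooses. Some bond receives a share $s\le1/r$ of the budget. Keep this bond and change the streams of all the others to $\mu_z$.

The readings are unchanged, so the strategy now holds $(1-s)\mu_z+s\mu_0$, although $\mu_0$ is available. Since $f_k\ge0$, this mixture satisfies (4) with $(1-1/r)\rho$ in place of $\rho$. As $r\to\infty$ and $\varepsilon\to0$, the resulting lower bound on the ratio of losses tends to $2^{1-p}$.

## 4. PORTFOLIOS ON A FINITE CALENDAR

Theorem 1 concerns relative accuracy, and its streams pay at many very different distances from the horizon. A finite calendar offers only about $\ln n$ such scales. This turns out to be the number of measures at which improvement begins.

**Theorem 3.** Assume (6). There are positive constants $c$, $C$, $n_0$, depending only on $p,\lambda,a,m,T$, such that for $n\ge n_0$ and $2\le N\le\sqrt n$,

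$$c\min\Big\{1,\frac{\ln n}N\Big\}^4\le\rho_N(n)-1\le C\min\Big\{1,\frac{\ln n}N\Big\}^4.\tag{12}$$

Moreover, with $d$ as in (7), $\rho_N(n)\to2^{1-p}$ if $n\to\infty$ and $d(d+3)/2\le N=o(\ln n)$.

*Proof of the limit and of the lower bound.* Fix a small $\varepsilon>0$ and an integer $i\ge2$ with $(p+1)i^{-p}\le\varepsilon$. In the proof of theorem 1 take $x_j=\delta i^j$ for $j\ge1$. If $N=o(\ln n)$, then $x_J\to0$, so (5) holds for large $n$. Together with theorem 2, this proves the limit.

For the lower bound in (12), put

$$J=2N+2,\qquad h=\tfrac1{24}\min\{1,(\ln n)/N\},\qquad i_1=\lceil1/h\rceil,\qquad i_{j+1}=\lceil(1+h)i_j\rceil,$$

and $x_j=\delta i_j$. Since $i_1\le48\sqrt n$, $i_{j+1}\le(1+2h)i_j$ and $2hJ\le\frac14\ln n$, we have $x_J\le48Tn^{-1/4}$. For large $n$, the dates $\pm x_j$ therefore lie on the calendar, and

$$y_j:=W(2x_j)/4=\theta W(x_j)\le1.$$

Let $b_j=\beta e^{y_j}/y_j$, with $\beta$ the normalizing constant. Then $U_0\le2e\beta J$. The vector $z$ from lemma 1 satisfies $\sum_j|z_j|\ge J/2$.

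Fix a $C^2$ function $\chi$ supported on $[-1/3,1/3]$ with $\chi(0)=1$. Let $\zeta=\gamma h^4$, where $\gamma>0$ will depend only on $p$. Define an odd function $F$ by

$$F(x)=\zeta\sum_j\sigma_jy_j\,\chi\Big(\frac{x-x_j}{hx_j}\Big),\qquad x\ge0.$$

The summands have disjoint supports. Hence $|F''(x)|\le\theta\xi w'(x)$ for $x>0$, where $\xi=C_1\gamma h^2$ and $C_1$ depends only on $p$ and $\chi$.

For $x,y\ge0$, not both zero, write $\Sigma=w(x)+w(y)$ and $t=|w(y)-w(x)|/\Sigma$. Then

$$w(x+y)=\theta\Sigma\left(\frac{(1+t)^{1/p}+(1-t)^{1/p}}2\right)^p\ge\theta\Sigma(1+c_1t^2)\tag{13}$$

for some $c_1=c_1(p)>0$. Indeed, the $p$th power in (13) exceeds one on $(0,1]$ and equals $1+\frac{1-p}{2p}t^2+O(t^4)$ near zero.

Put $\tau=\xi^2/(4c_1)=C_1^2\gamma\zeta/(4c_1)$. Choose $\gamma\le1/16$ so small that $\theta(1+\xi)\le1$ and $\tau\le\zeta/8$ for all $h\le1$. Consider the shock

$$k(x)=(1-\tau)\theta\operatorname{sgn}(x)w(|x|)+F'(x).$$

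It vanishes at zero and $|k'(x)|\le w'(|x|)$, so the increment condition holds on each side of zero. Since $F'$ is even, (13) gives

$$k(y)-k(-x)\le\theta\Sigma(1-\tau+\xi t)\le\theta\Sigma(1+c_1t^2)\le w(x+y).$$

Thus $k\in K$, and $f_k(\pm x_j)=y_j(1-\tau\pm\sigma_j\zeta)$.

We have $e^s\le1+s+s^2$ for $|s|\le1$, and $\tau+(\tau+\zeta)^2\le\zeta/4$. It follows that

$$e^{-f_k(\pm x_j)}\le e^{-y_j}\big(1+y_j\zeta(\tfrac14\mp\sigma_j)\big).$$

Summing with the weights $b_j(1\pm z_j)$, we obtain

$$\int(1-e^{-f_k})\,d\mu_z\ge U_0+2\beta\zeta\sum_j\big(|z_j|-\tfrac14\big)\ge U_0+\frac{\beta\zeta J}2\ge\Big(1+\frac{\gamma h^4}{4e}\Big)U_0.$$

Lemma 1 gives the lower bound in (12). $\square$

The upper bound needs a description of the worst shocks. For $u,v>0$ put $\omega(u,v)=-w''(u+v)>0$. Double integrals below are over $(0,\infty)^2$ with respect to $du\,dv$. Direct integration gives

$$\int_0^\infty\omega(u,v)\,dv=w'(u),\qquad\iint\mathbf 1_{\{u<x\text{ or }v<y\}}\,\omega=w(x+y)\quad(x,y\ge0).\tag{14}$$

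Let $\mathcal F$ be the convex family of functions

$$f(x)=\kappa x+\iint\big[S(u,v)(x-u)_++(1-S(u,v))(-x-v)_+\big]\omega,\qquad x\in\mathbb R,$$

where $|\kappa|\le a$ and $S$ is measurable with values in $[0,1]$. For a finitely supported positive measure $\nu$ on $\mathbb R$, put

$$P_\nu(u)=\int(x-u)_+d\nu,\qquad Q_\nu(v)=\int(-x-v)_+d\nu,$$

$$\Lambda(\nu)=a\Big|\int x\,d\nu\Big|+\iint\max\{P_\nu(u),Q_\nu(v)\}\,\omega.$$

**Lemma 2.** Assume (6).

(i) If $f\in\mathcal F$, then $f'$ is locally absolutely continuous, $0\le f''(x)\le w'(|x|)$ almost everywhere, and the restriction of $f'$ to $\mathbb T$ belongs to $K$.

(ii) We have $\max_{f\in\mathcal F}\int f\,d\nu=\Lambda(\nu)$. If $\nu$ is supported on $\mathbb T$, then $\int f_k\,d\nu\le\Lambda(\nu)$ for all $k\in K$.

(iii) The integral $\int e^{-f}d\nu$ attains its minimum on $\mathcal F$, and every minimizer satisfies $\int fe^{-f}d\nu=\Lambda(e^{-f}\nu)$. If $\nu$ is a stream, the minimum is $e^{-\ell(\nu)}$.

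*Proof.* (i) We have $f'(0)=\kappa$. The first identity in (14) gives the bound on $f''$, and hence the increment condition on each side of zero. For $x,y\ge0$, the second gives

$$f'(x)-f'(-y)=\iint\big[S\mathbf 1_{\{u<x\}}+(1-S)\mathbf 1_{\{v<y\}}\big]\omega\le w(x+y).$$

(ii) The first claim follows from

$$\int f\,d\nu=\kappa\int x\,d\nu+\iint\big[SP_\nu+(1-S)Q_\nu\big]\omega.\tag{15}$$

For $r>0$, let $X(r)$ and $Y(r)$ be the lengths of the intervals $\{u>0;P_\nu(u)>r\}$ and $\{v>0;Q_\nu(v)>r\}$. The substitutions $r=P_\nu(u)$ and $r=Q_\nu(v)$ give

$$\begin{aligned}\int\big(f_k(x)-k(0)x\big)d\nu&=\int_0^\infty\big(k(u)-k(0)\big)|P_\nu'(u)|\,du+\int_0^\infty\big(k(0)-k(-v)\big)|Q_\nu'(v)|\,dv\\&=\int_0^\infty\big(k(X(r))-k(-Y(r))\big)dr\le\int_0^\infty w\big(X(r)+Y(r)\big)dr.\end{aligned}$$

By (14) and the Fubini theorem, the last integral equals $\iint\max\{P_\nu,Q_\nu\}\,\omega$.

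(iii) The functions $S$ form a weak\* compact subset of $L^\infty$, and each $f(x)$ is continuous in $(\kappa,S)$. Hence a minimizer $f$ exists. Differentiation along segments of $\mathcal F$ shows that $f$ maximizes $g\mapsto\int ge^{-f}d\nu$ on $\mathcal F$. By (ii), this maximum is $\Lambda(e^{-f}\nu)$. If $\nu$ is a stream, integrate $e^{-f_k}\ge e^{-f}(1+f-f_k)$ and use (i) and (ii). $\square$

*Proof of the upper bound in theorem 3.* Below, $C$ denotes constants depending only on $p,\lambda,a,T$. Fix an integer $l\ge1$ and put $\eta=l^{-2}$. We construct a bound with at most $C_0l\ln n$ readings and factor $1+C\eta^2$. This suffices: for $N\ge C_0\ln n$ take $l=\lfloor N/(C_0\ln n)\rfloor$, and for smaller $N\ge2$ use (9).

*Step 1: the readings.* We describe the positive half-line and treat the negative one by reflection. Put $G(u)=\mu((u,\infty))$. A **block** is an interval $(r,2r]$ with $r=2^i\delta$, $i\in\mathbb Z$. The blocks with $-1\le i<\log_2n$ contain all positive payment dates and lie in $(0,2T]$. Divide each of these blocks into $l$ equal cells. For a cell $I=(x',x'']$ in $(r,2r]$ put

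$$\Delta_I=\frac{G(x')^{1/3}-G(x'')^{1/3}}{G(r)^{1/3}},$$

with $\Delta_I=0$ if $G(r)=0$. Keep bisecting every cell which violates

$$\Delta_I|I|\le\eta r.\tag{16}$$

The numbers $\Delta_I$ of disjoint cells in one block sum to at most one. A cell of length $2^{-j}r/l$ is bisected only if $\Delta_I>2^j/l$, so fewer than $2^{-j}l$ cells of this length are bisected. Each block therefore ends with at most $3l$ cells. We read $G$ at all endpoints, and $\int_Ix\,d\mu$ for all final cells.

Let $\Pi\varphi$ be the linear interpolant of $\varphi$ on each cell, with $\Pi\varphi(0)=\varphi(0)$. The formula $\int\varphi\,d\nu=\int\Pi\varphi\,d\mu$ defines a probability measure $\nu$ on the endpoints and zero. The readings determine $\nu$.

Select a minimizer $f\in\mathcal F$ of $\int e^{-f}d\nu$, with parameters $\kappa$ and $S$. Finally, read $\hat V=\int e^{-f}d\mu$ and $M^W$. In total there are at most $C_0l\ln n$ readings. We shall prove

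$$\hat V-C\eta^2M^W\le e^{-\ell(\mu)}\le\hat V.\tag{17}$$

The right inequality follows from lemma 2(i).

*Step 2: reduction to a linear problem.* On the cells define $g(x)=\Pi(xe^{-f})(x)/x$, and put $g(0)=1$. The value $g(x)$ is a convex combination of the values of $e^{-f}$ at the endpoints of its cell, so $1/C\le g\le C$.

By lemma 2(i), $|(xe^{-f})''|\le C$ and $|(e^{-f})''|\le C|x|^{p-1}$ almost everywhere on $[-2T,2T]$. The cell containing $x$ has length at most $|x|/l$. The error bound for linear interpolation gives

$$|g-e^{-f}|\le C\eta|x|,\qquad|\Pi e^{-f}-e^{-f}|\le C\eta W(x).\tag{18}$$

Put $\tilde\mu=g\mu$ and $\tilde\nu=e^{-f}\nu$. The choice of $g$ ensures that

$$\int x\,d\tilde\mu=\int x\,d\tilde\nu.\tag{19}$$

For $k\in K$, convexity gives $e^{-f_k}\ge g(1-\ln g-f_k)$. From $\ln t\le t-1$ and (18),

$$e^{-f}-g(1-\ln g-f)\le e^f(g-e^{-f})^2\le C\eta^2W.$$

Integrating both inequalities and using lemma 2(ii), we get

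$$e^{-\ell(\mu)}\ge\hat V-C\eta^2M^W-\mathcal E,\qquad\mathcal E:=\Lambda(\tilde\mu)-\int f\,d\tilde\mu.$$

It remains to show that $\mathcal E\le C\eta^2M^W$.

*Step 3: where the error arises.* Write $P=P_{\tilde\mu}$, $Q=Q_{\tilde\mu}$, and

$$H(u,v)=|P(u)-Q(v)|,\qquad E_+=|P-P_{\tilde\nu}|,\qquad E_-=|Q-Q_{\tilde\nu}|.$$

By lemma 2(iii) and (15), we have $\kappa\int x\,d\tilde\nu=a|\int x\,d\tilde\nu|$. For the same reason, almost everywhere, $S=1$ where $P_{\tilde\nu}>Q_{\tilde\nu}$ and $S=0$ where $P_{\tilde\nu}<Q_{\tilde\nu}$. In view of (19),

$$\mathcal E=\iint\big[\max\{P,Q\}-SP-(1-S)Q\big]\omega.$$

The bracket is at most $H$. It vanishes almost everywhere on $\{H>E_++E_-\}$, because there $P-Q$ and $P_{\tilde\nu}-Q_{\tilde\nu}$ have the same sign. Hence

$$\mathcal E\le\iint H\,\mathbf 1_{\{H\le2E_+(u)\}}\,\omega+\iint H\,\mathbf 1_{\{H\le2E_-(v)\}}\,\omega.\tag{20}$$

By symmetry it is enough to treat the first term.

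We claim that for $u$ in a cell $I$,

$$E_+(u)\le C\big(\eta uG(u)+|I|\mu(I)\big).\tag{21}$$

To see this, compare $(x-u)_+g(x)$ with $\Pi[(\cdot-u)_+e^{-f}](x)$ at a payment date $x$. To the left of $I$ both vanish. In $I$ both lie between $0$ and $C|I|$. To the right of $I$ they differ by $u|g(x)-\Pi e^{-f}(x)|$, which is at most $C\eta u$ by (18). If $u>0$ lies in no cell, the same argument gives (21) without its second term.

*Step 4: the estimate on one block.* Fix any block $(r,2r]$. If $G(r)=0$, then $E_+=0$ on the block and it contributes nothing. Otherwise put $\Gamma(u)=G(u)/G(r)\le1$. For $u\in I=(x',x'']$ we have $\Gamma(x')^{1/3}\le\Gamma(u)^{1/3}+\Delta_I$, so

$$\frac{\mu(I)}{G(r)}\le3\Delta_I\Gamma(x')^{2/3}\le6\Delta_I\big(\Gamma(u)^{2/3}+\Delta_I^2\big).$$

With (16) and (21), this gives

$$2E_+(u)\le A\max\big\{\eta\,\Gamma(u)^{2/3},\ \Delta_I^3|I|/r\big\},\qquad A=CrG(r).$$

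The second entry is absent if the block has no cells.

Fix $v$. By (16), the integral of $H(\cdot,v)$ over the part of the block where $H\le A\Delta_I^3|I|/r$ is at most

$$\sum_IA\Delta_I^3|I|^2/r\le Ar\eta^2\sum_I\Delta_I\le Ar\eta^2.$$

On the part where $0<H\le A\eta\,\Gamma^{2/3}$, we have almost everywhere

$$|P'(u)|=\tilde\mu((u,\infty))\ge\frac{G(r)\Gamma(u)}C\ge\frac{G(r)}C\Big(\frac H{A\eta}\Big)^{3/2}.$$

The function $P$ is strictly decreasing where $G>0$. The substitution $s=P(u)-Q(v)$ therefore bounds the integral of $H$ over this part by

$$\frac C{G(r)}\int_{-A\eta}^{A\eta}(A\eta)^{3/2}|s|^{-1/2}ds=\frac{4C(A\eta)^2}{G(r)}.$$

Thus, for every $v$,

$$\int_r^{2r}H\,\mathbf 1_{\{H\le2E_+(u)\}}\,du\le C\eta^2r^2G(r).$$

*Step 5: summation.* On the block, $\omega(u,v)\le\omega(r,v)$, and $\int_0^\infty\omega(r,v)\,dv=w'(r)$. The first term of (20) is therefore at most

$$C\eta^2\sum_{r}r^{1+p}G(r)=C\eta^2\int\sum_{r<x}r^{1+p}\,d\mu(x)\le C\eta^2M^W,$$

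where $r$ runs over the numbers $2^i\delta$. This proves (17).

By (1), $e^{-\ell(\mu)}\ge e^{-R}$. Hence (17) gives $0\le\ell(\mu)+\ln\hat V\le C'\eta^2M^W$ for a constant $C'$. The procedure returns

$$\Phi(\mu)=-\ln\hat V+C'\eta^2M^W.$$

Then $\ell\le\Phi\le\ell+C'\eta^2M^W$. By (9), $M^W\le B\le C\ell$, so the factor is $1+C\eta^2$. $\square$

**Example 3.** Suppose the measures must be fixed in advance, as key rate durations are. Omit the bisections and the reading of $\hat V$. The second estimate in (18) holds for every $f\in\mathcal F$, so lemma 2(iii) gives

$$\Big|\min_{f\in\mathcal F}\int e^{-f}d\nu-e^{-\ell(\mu)}\Big|\le C\eta M^W.$$

Both quantities are bounded away from zero. Taking logarithms as above, we obtain the factor $1+C\min\{1,(\ln n)/N\}^2$ with $N\ge2$ fixed measures.

Together with the limit in theorem 3, this shows that any prescribed factor in $(1,2^{1-p})$ takes exactly the order of $\ln n$ measures, whether they are fixed or adaptive. The exponent 4 in (12) is proved sharp only for adaptive measures. For fixed measures our upper bound has exponent 2 and our lower bound has exponent 4, and we leave this gap open.
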